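# Polynomial-time computation of the Perron root and the limiting MTTA in large systems with submodular interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices of the form $A_1\oplus\cdots\oplus A_k-\operatorname{diag}(v)$, where the $A_i$ are tridiagonal with off-diagonal entries in $[0,b]$ and $v$ is submodular. They describe birth–death components that are coupled through the rate of a global failure. We give a randomized algorithm that computes the Perron root with absolute error $\varepsilon$, at a cost polynomial in $b/\varepsilon$ and in the sum of the orders of the $A_i$. The bound does not depend on the topology or strength of the coupling, or on a spectral gap. For irreducible components we also obtain the limiting mean time to absorption with relative error $\varepsilon$, at a cost polynomial in the total size of the components, their stiffness and $1/\varepsilon$.

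The main step is a proof that a Gibbs sampler mixes rapidly on the paths that join the largest state to the smallest. As a consequence, the ground energy of the ferromagnetic transverse-field Ising model, on any graph and with longitudinal fields of arbitrary signs, can be approximated in randomized time polynomial in the size and in the ratio of transverse field to error.

## 1. Introduction

A system of $k$ components has exponentially many states, even when its generator has a short description by Kronecker products [1]. Tensor methods exploit this description by compressing the vectors as well [2]. Masetti and Robol [3] apply them to the mean time to absorption (MTTA). They separate a Kronecker sum, which is easy to exponentiate and invert, from the remaining terms, and they find that the tensor ranks stay small when the components are loosely interconnected. Available rank estimates likewise assume an operator of low rank or a chain-like topology [4, 5].

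It is natural to ask whether such systems can be tractable when the coupling is neither weak nor sparse. We show that a condition on the *sign* of the coupling can replace both. We consider

$$A=A_1\oplus\cdots\oplus A_k-\operatorname{diag}(v),\tag{1}$$

where $A_i$ is tridiagonal of order $d_i+1$ with off-diagonal entries in $[0,b]$, and $v$ is a submodular function that we can evaluate. Put $d=\sum_i d_i$. We prove three results, all with randomized algorithms.

* The Perron root of $A$ can be computed with absolute error $\varepsilon$ at a cost polynomial in $d$ and $b/\varepsilon$, however large $v$ is (Theorem 4.3).
* Suppose that the $A_i$ are irreducible generators with spectral gap at least $g$, and that $v\ge0$ is the rate of absorption. Then the limiting MTTA, that is, the mean residual life of a system that has survived for a long time, can be computed with relative error $\varepsilon$ at a cost polynomial in $d$, $b/g$ and $1/\varepsilon$ (Theorem 4.4).
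* The entry of $e^A$ that joins the largest state to the smallest can be computed with relative error $\varepsilon$ at a cost polynomial in $d$, $b$, $1/\varepsilon$ and the range of the diagonal of $A$ (Theorem 4.1).

In the language of automata networks, (1) requires every synchronization to lead to the absorbing state. Synchronizations between transient states, which are allowed in [3], are not covered.

For $b=0$ the first result is the polynomial-time minimization of submodular functions [6, 7], which we use as a subroutine. For two-state components and quadratic $v$, it concerns the transverse-field Ising model, where the closest earlier work is found. With couplings of both signs, the ground energy problem for that model is StoqMA-complete [8]. Bravyi [9] solved the ferromagnetic case without longitudinal fields by approximating the trace of the exponential with the algorithm of Jerrum and Sinclair [10].

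With longitudinal fields of both signs, this route meets a known obstacle. Approximating the trace is then at least as hard as approximately counting independent sets in bipartite graphs [11], a problem called #BIS that is conjectured to be intractable [12]. Other polynomial-time results concern XY-type models [13, 14] or one-dimensional systems [15]. To our knowledge, no polynomial-time algorithm was known for the Perron root of (1), even for quadratic $v$.

We avoid the trace and use boundary conditions suggested by reliability models: all components start in their largest state and end in their smallest. Sampling paths with fixed endpoints is an established numerical technique [16], and the idea that opposite boundary conditions can remove metastability appears in work on spatial coupling [17]. Our contribution is a proof that, for (1), these boundary conditions always give rapid mixing. It rests on the fact that a delay of the whole path by one time step can be carried out through local moves.

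Section 2 introduces the model. Section 3 proves the mixing bound, and Section 4 derives the algorithms. Section 5 discusses their limits, Section 6 gives applications, and Section 7 concludes.

## 2. Automata networks with submodular synchronization

Component $i$ has states $0,\dots,d_i$, with $d_i\ge1$. The potential state space is
$$\mathcal{PS}=\{0,\dots,d_1\}\times\cdots\times\{0,\dots,d_k\},\qquad |\mathcal{PS}|\le 2^d .$$
It is ordered componentwise, with largest element $\top$ and smallest element $\bot$. We write $|x|=\sum_i x_i$, and $\vee,\wedge$ for the componentwise maximum and minimum.

A function $v:\mathcal{PS}\to\mathbb R$ is *submodular* if
$$v(x\vee y)+v(x\wedge y)\le v(x)+v(y)\qquad\text{for all }x,y.$$
Examples are $-x_ix_j$, any function of one component, any concave function of a nonnegative combination of the $x_i$, and sums of these.

We call $A$ *admissible* if it has the form (1), with $A_i$ and $v$ as described there. Its Perron root $\lambda(A)$ is its largest real eigenvalue. The diagonals of the $A_i$ can be moved into $v$, so we may always write
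$$A=B-\operatorname{diag}(v),\qquad B=B_1\oplus\cdots\oplus B_k,\tag{2}$$
where the $B_i$ have zero diagonal and $v$ is submodular.

In the reliability setting, component $i$ is an irreducible birth–death chain with generator $R_i$. In state $x$ the system jumps to an absorbing state at rate $v(x)\ge0$, where $v\not\equiv0$. The transient block of the generator is
$$\hat Q=R-\operatorname{diag}(v),\qquad R=R_1\oplus\cdots\oplus R_k.\tag{3}$$
Let $\tau$ be the absorption time. For every initial distribution on $\mathcal{PS}$, the Perron–Frobenius theorem gives
$$\mathrm{MTTA}_\infty:=\lim_{t\to\infty}\mathbb E[\tau-t\mid\tau>t]=\frac1\theta,\qquad \theta=-\lambda(\hat Q).$$
This is also the MTTA from the quasi-stationary distribution [18]. Direct simulation does not give it efficiently in general, because the probability of surviving until the limit is approached can be exponentially small in $k$.

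The *cost* of an algorithm counts arithmetic operations, elementary functions, random draws and evaluations of $v$. Our algorithms succeed with probability at least $3/4$, which can be increased by taking medians. We use the fact that a submodular function on a product of chains can be minimized exactly at a cost polynomial in $d$, independently of its values. This is the ring-family case of [7].

## 3. Paths from the largest state to the smallest

In this section $A$ has the form (2), with $0\le v\le M$. We assume that all downward entries $B_i(j,j-1)$ are positive, since otherwise $(e^A)_{\top\bot}=0$. Set
$$L=2d+M+6kb .$$

### 3.1. Discretization

Fix an integer $N\ge2L$, and put $h=1/N$ and $P_i=I+hB_i$. Then $N\ge4$, $hM\le\frac12$ and $hb\le1$.

A *path* is a sequence $x=(x^0,\dots,x^N)$ of states with $x^0=\top$ and $x^N=\bot$. Its weight is
$$w(x)=\prod_{s=0}^{N-1}\Big(e^{-hv(x^s)}\prod_{i=1}^kP_i(x_i^s,x_i^{s+1})\Big).\tag{4}$$
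Let $\Omega$ be the set of paths of positive weight, $Z=\sum_x w(x)$, and $\mu=w/Z$. Let $J(x)=\sum_{s,i}|x_i^{s+1}-x_i^s|$ be the number of jumps.

**Lemma 3.1.**

1. *We have $\mathbb E_\mu J\le L$.*
2. *Every $x\in\Omega$ with $J(x)=d$ satisfies $\mu(x)\ge e^{-L}N^{-d}$.*
3. *If $0<\varepsilon\le\frac12$ and $N\ge3(L+\log\frac1\varepsilon)^2/\varepsilon$, then $|\log Z-\log(e^A)_{\top\bot}|\le3\varepsilon$.*

*Proof.* A *walk* $\omega=(\omega_0,\dots,\omega_\ell)$ goes from $\top$ to $\bot$, changing one component by one unit at each jump. Put $B(\omega)=\prod_jB(\omega_{j-1},\omega_j)$. Expanding the exponential in powers of $B$ gives
$$(e^A)_{\top\bot}=\sum_\omega B(\omega)I_\omega(1),\qquad I_\omega(T)=\int_{\substack{t_0+\dots+t_\ell=T\\ t_j\ge0}}e^{-\sum_jt_jv(\omega_j)}\,dt_0\cdots dt_{\ell-1}.$$
A path also determines a walk, if simultaneous jumps are listed by component index. So $Z$ is a sum over walks too.

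In both sums, the walks of length $\ell$ contribute at most $W_\ell=(B^\ell)_{\top\bot}/\ell!$. For $Z$, this holds because each coefficient of $\bigotimes_i(I+zhB_i)^N$, as a polynomial in $z$, is entrywise at most the corresponding coefficient of $e^{zB}$. Keeping only the walks of length $d$ gives
$$(e^A)_{\top\bot}\ge e^{-M}W_d,\qquad Z\ge e^{-M}\binom Nd h^d(B^d)_{\top\bot}\ge e^{-M}2^{-d}W_d.$$

In a walk of length $d+r$, mark the first jump from $j$ to $j-1$ for every component and every level $j$. The marked jumps form a walk of length $d$. There are $\binom{d+r}{r}$ choices for the positions of the other jumps. Each of these jumps has at most $2k$ possible types and weight at most $b$. Therefore $W_{d+r}\le W_d(2kb)^r/r!$, and
$$\sum_\ell e^\ell W_\ell\le W_d\,e^{d+2ekb}\le e^L\min\{Z,(e^A)_{\top\bot}\}.\tag{5}$$
In particular $\mathbb E_\mu e^J\le e^L$, and Jensen's inequality gives the first claim.

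Let $p$ be the product of the $d$ downward entries. Then $W_d\le p$, so $Z\le pe^{2kb}$. A path in $\Omega$ with $d$ jumps has weight at least $e^{-M}h^dp$. This gives the second claim.

For the third, put $\ell_0=L+\log\frac1\varepsilon$. By (5), walks longer than $\ell_0$ carry at most a fraction $\varepsilon$ of either sum. Fix a walk $\omega$ of length $\ell\le\ell_0$. A path with this walk is determined by the numbers $n_0,\dots,n_\ell$ of indices $s<N$ spent at the successive states of $\omega$. These numbers sum to $N$, and the weight of the path is
$$B(\omega)h^\ell e^{-h\sum_jn_jv(\omega_j)}.$$
Every tuple with $n_0,\dots,n_{\ell-1}\ge1$ and $n_\ell\ge0$ occurs. Write $B(\omega)S_\omega$ for the total weight of these paths.

For an upper bound, associate with each tuple the cube $t_j\in[n_jh,(n_j+1)h)$, $j<\ell$, in the simplex $\sum_jt_j=1+\ell h$. These cubes are disjoint, and $t_j\ge n_jh$ on them for all $j\le\ell$. For a lower bound, send a point of the simplex $\sum_jt_j=1-\ell h$ to the tuple with $n_j=\lfloor t_j/h\rfloor+1$ for $j<\ell$. Then $n_jh\ge t_j$ for all $j\le\ell$. In both cases $\sum_j|t_j-n_jh|=\ell h$, so
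$$e^{-\ell hM}I_\omega(1-\ell h)\le S_\omega\le e^{\ell hM}I_\omega(1+\ell h).$$
Since $v\ge0$, the function $T^{-\ell}I_\omega(T)$ is nonincreasing. Hence
$$|\log S_\omega-\log I_\omega(1)|\le(2\ell^2+\ell M)h\le\varepsilon.$$
Including the long walks, the total error is at most $\varepsilon-\log(1-\varepsilon)\le3\varepsilon$. ∎

### 3.2. Monotonicity

Paths are ordered coordinatewise. A *site* is a pair $(i,s)$ with $1\le i\le k$ and $1\le s\le N-1$. A *fibre* at that site is a maximal set of paths in $\Omega$ that agree at all other sites.

Let $\nu$ be a positive probability measure on $\Omega$. Its *Gibbs sampler* picks a site uniformly and resamples the path from $\nu$ conditioned on the current fibre. The transition operator $\mathcal G$ is an average of orthogonal projections in $L^2(\nu)$, so it is self-adjoint and positive semidefinite. Define
$$\begin{aligned}\mathcal E_\nu(f,f')&=k(N-1)\langle(I-\mathcal G)f,f'\rangle_\nu\\&=\sum_F\sum_{\{z,z'\}\subset F}\frac{\nu(z)\nu(z')}{\nu(F)}\big(f(z)-f(z')\big)\big(f'(z)-f'(z')\big),\end{aligned}\tag{6}$$
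where $F$ runs over the fibres at all sites.

**Lemma 3.2.** *Let $\nu\propto we^{u}$, where $u$ is a linear function of the coordinates $x_i^s$. Then increasing functions on $\Omega$ have nonnegative covariance under $\nu$, and $\mathcal G$ maps increasing functions to increasing functions.*

*Proof.* For $a<a'$ and $c<c'$ we have
$$P_i(a,c)P_i(a',c')\ge P_i(a,c')P_i(a',c).$$
Indeed, the right side vanishes unless $a=c$ and $a'=c'=a+1$. In that case it is at most $(hb)^2\le1$, while the left side equals $1$. Together with the submodularity of $v$, this gives
$$\nu(x\vee y)\,\nu(x\wedge y)\ge\nu(x)\,\nu(y).\tag{7}$$
Thus $\Omega$ is a finite distributive lattice. The FKG inequality [19] states that, on such a lattice, (7) implies the first claim.

Now let $x\le y$ in $\Omega$ and fix a site. Let $p$ and $q$ be the conditional laws at that site, given the other coordinates of $x$ and of $y$ respectively. By (7), $q(a')p(a)\ge q(a)p(a')$ for $a<a'$. So $q$ stochastically dominates $p$, which gives the second claim. ∎

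### 3.3. Rapid mixing

Define
$$\alpha(x)=\sum_{s=1}^{N-1}|x^s|,\qquad\beta(x)=\sum_{s=1}^{N-1}s\,|x^s|,\qquad\eta=\frac1{dN^2}.$$
Then $0\le\eta\alpha\le\frac14$ and $0\le\eta\beta\le\frac12$. In the analysis we replace $\mu$ by the comparable measure
$$\nu\propto w\,e^{-\eta\beta}.$$
The reason is that delaying a path changes $\beta$ by the strictly increasing function $\alpha$. A delay must therefore raise the mean of every increasing function by a definite amount. On the other hand, the delay consists of local moves. The next lemma combines these two facts.

**Lemma 3.3.** *For every increasing $f:\Omega\to\mathbb R$,*
$$\operatorname{Cov}_\nu(f,\alpha)\le38\,dN^2\,\mathcal E_\nu(f,\alpha).$$

*Proof.* **Idle steps.** For $1\le s\le N$, let $\mathcal I_s=\{x\in\Omega:x^{s-1}=x^s\}$. Let $y=(y^0,\dots,y^{N-1})$ range over the paths from $\top$ to $\bot$ with $N-1$ steps and positive weight $w(y)$, defined as in (4) with the same $h$. Let $\iota_sy$ be obtained by repeating the state $y^{s-1}$. The map $\iota_s$ is a bijection onto $\mathcal I_s$.

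More generally, for $1\le s\le N-1$, consider
$$z=(y^0,\dots,y^{s-1},u,y^s,\dots,y^{N-1}),\qquad u_i\in\{y_i^{s-1},y_i^s\}\ \text{ for all }i.\tag{8}$$
The choices $u=y^{s-1}$ and $u=y^s$ give $\iota_sy$ and $\iota_{s+1}y$. Because $P_i$ has unit diagonal,
$$w(z)=w(y)e^{-hv(u)}.\tag{9}$$
For fixed $y$, all the paths (8) thus have the same $\mu$-probability up to a factor $e^{1/2}$, and the same $\nu$-probability up to a factor $e$.

By Lemma 3.1, $\sum_s\mu(\mathcal I_s)\ge N-L\ge N/2$. It follows that $\mu(\mathcal I_N)\ge e^{-1/2}/2$, and so
$$\nu(\mathcal I_N)\ge\frac1{2e}.\tag{10}$$

**The effect of a delay.** The delay is the map $\iota_Ny\mapsto\iota_1y$. Since $y^{N-1}=\bot$,
$$\beta(\iota_1y)=\sum_{s=0}^{N-2}(s+1)|y^s|=\beta(\iota_Ny)+\alpha(\iota_1y).$$
By (9), the ratio $w(\iota_1y)/w(\iota_Ny)$ does not depend on $y$. The delay therefore carries $\nu(\cdot\mid\mathcal I_N)$ to $\nu'(\cdot\mid\mathcal I_1)$, where $\nu'\propto\nu e^{\eta\alpha}$.

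The event $\mathcal I_1=\{x^1=\top\}$ is increasing, and $\mathcal I_N=\{x^{N-1}=\bot\}$ is decreasing. This is where the choice of endpoints matters. Lemma 3.2, applied to $\nu'$ and $\nu$, gives
$$\mathbb E_{\nu'}[f\mid\mathcal I_1]-\mathbb E_\nu[f\mid\mathcal I_N]\ge\mathbb E_{\nu'}f-\mathbb E_\nu f=\frac{\operatorname{Cov}_\nu(f,e^{\eta\alpha})}{\mathbb E_\nu e^{\eta\alpha}}\ge e^{-1/4}\eta\operatorname{Cov}_\nu(f,\alpha).$$
The last step uses that $e^{\eta\alpha}-\eta\alpha$ is increasing. With (10), we obtain
$$\eta\operatorname{Cov}_\nu(f,\alpha)\le2e^{5/4}\sum_y\nu(\iota_Ny)\big(f(\iota_1y)-f(\iota_Ny)\big).\tag{11}$$

**The delay as a sequence of local moves.** For $s=N-1,\dots,1$, pass from $\iota_{s+1}y$ to $\iota_sy$ by changing the coordinates of $u$ in (8), one at a time, from those of $y^s$ to those of $y^{s-1}$.

Consider a nontrivial move $z\to z'$ at a site $(i,s)$. The neighbouring values $y_i^{s-1}$ and $y_i^s$ differ by one, and the value at the site must be within one of both. Hence the fibre is exactly $\{z,z'\}$. Its coefficient in (6) is
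$$\frac{\nu(z)\nu(z')}{\nu(z)+\nu(z')}\ge\frac12\min\{\nu(z),\nu(z')\}\ge\frac{\nu(\iota_Ny)}{2e}.$$
The pair $\{z,z'\}$ determines the site, and it determines $y$ by deletion of the state in position $s$. So no pair is used twice.

Any two distinct paths in a fibre are comparable, and their values of $\alpha$ differ by at least one. Since $f$ is increasing, each term of $\mathcal E_\nu(f,\alpha)$ is at least its coefficient times $|f(z)-f(z')|$. The sum in (11) is therefore at most $2e\,\mathcal E_\nu(f,\alpha)$. Finally, $4e^{9/4}<38$. ∎

To deduce a spectral gap, we use the fact that a monotone chain has an increasing second eigenfunction, as in Nacu [20]. Linear test functions for monotone dynamics on paths go back at least to Wilson [21].

**Theorem 3.4.** *Under the assumptions of this section, every $f:\Omega\to\mathbb R$ satisfies*
$$\operatorname{Var}_\mu f\le64\,dN^2\,\mathcal E_\mu(f,f).$$
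*Started from a path in $\Omega$ with $d$ jumps, the Gibbs sampler of $\mu$ is within total variation distance $\delta$ of $\mu$ after $\lceil64\,kdN^3(L+d\log N+\log\frac1\delta)\rceil$ updates.*

*Proof.* Let $\mathcal G$ be the Gibbs sampler of $\nu$, and let $\rho$ be its largest eigenvalue on functions of mean zero. Put $\gamma=k(N-1)(1-\rho)$, so that $\gamma\operatorname{Var}_\nu f\le\mathcal E_\nu(f,f)$ for all $f$. We claim that $\gamma\ge1/(38dN^2)$. This is clear if $\rho=0$, so assume $\rho>0$.

Any function becomes increasing after adding a large multiple of $\alpha$. Increasing functions therefore span all functions, and one of them, say $f_0$, has mean zero and a nonzero projection on the eigenspace of $\rho$. This projection is
$$f_1=\lim_{n\to\infty}\rho^{-n}\mathcal G^nf_0,$$
and it is increasing by Lemma 3.2. For small $c>0$ the function $\alpha-cf_1$ is increasing too, so
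$$\operatorname{Cov}_\nu(f_1,\alpha)\ge c\operatorname{Var}_\nu f_1>0.$$
Since $\mathcal E_\nu(f_1,\alpha)=\gamma\operatorname{Cov}_\nu(f_1,\alpha)$, Lemma 3.3 proves the claim.

There is a constant $a$ with $a\nu\le\mu\le e^{1/2}a\nu$. A variance is the minimum over constants of a mean square deviation. Applying this on $\Omega$ and on each fibre gives
$$\operatorname{Var}_\mu f\le e^{1/2}a\operatorname{Var}_\nu f,\qquad\mathcal E_\mu(f,f)\ge a\,\mathcal E_\nu(f,f).$$
The first assertion follows because $38e^{1/2}<64$.

The Gibbs sampler of $\mu$ is thus positive semidefinite with spectral gap at least $1/(64kdN^3)$. After $n$ updates from $x$, its distance from $\mu$ is at most $\mu(x)^{-1/2}e^{-n/(64kdN^3)}$. The second claim of Lemma 3.1 completes the proof. ∎

*Remark 3.5.* If the components have two states and cannot jump upwards, a continuous-time path is a vector of $k$ jump times. The integral of $v$ along it is then the Lovász extension of $v$, which is convex [22]. In this sense Theorem 3.4 extends Lovász's convexity to components that move back and forth arbitrarily often.

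## 4. Computing the Perron root and the MTTA

The exponential of a Kronecker sum factorizes. We start from this case and switch on the coupling gradually, with the usual product estimator [10].

> **Algorithm 1.** Approximation of $(e^A)_{\top\bot}$ for $A=B-\operatorname{diag}(v)$ with $0\le v\le M$.
>
> 1. Choose $N$ as in the third claim of Lemma 3.1, and set $m=\max\{1,\lceil M\rceil\}$.
> 2. Set $Y\leftarrow\prod_i(P_i^N)_{d_i,0}$.
> 3. For $j=0,\dots,m-1$:
>    * draw independent paths by running the Gibbs sampler with $jv/m$ in place of $v$;
>    * multiply $Y$ by the sample mean of $\exp\big(-\frac hm\sum_{s<N}v(x^s)\big)$.
> 4. Return $Y$.

**Theorem 4.1.** *Let $A$ be admissible, and suppose that its diagonal entries lie in an interval of given length $M$. Then $(e^A)_{\top\bot}$ can be computed by a randomized algorithm with relative error $\varepsilon$, at a cost polynomial in $d$, $b$, $M$ and $1/\varepsilon$.*

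*Proof.* Write $A$ as in (2) and subtract $\min v$ from $v$, which multiplies the answer by a known factor. If a downward entry vanishes, return zero.

Otherwise, let $Z_j$ be the total weight of the paths for the submodular function $jv/m$. Step 2 computes $Z_0$. Under the corresponding path measure, the variable in step 3 has mean $Z_{j+1}/Z_j$ and takes values in $[e^{-1},1]$. By Hoeffding's inequality, $O(m^2\varepsilon^{-2}\log(2m))$ exact samples per stage give all the ratios with relative error $\varepsilon/m$, with probability at least $7/8$.

By Theorem 3.4, polynomially many updates per sample make the joint law of all the samples $1/8$-close to the exact one. Each update needs at most three values of $v$. Thus $Y=Z_m(1+O(\varepsilon))$ with probability at least $3/4$. Lemma 3.1 and a rescaling of $\varepsilon$ finish the proof. ∎

The next lemma removes the dependence on the size of $v$ from the eigenvalue problem. For a symmetric positive semidefinite matrix $G$, let $\theta_G(v)$ be the smallest eigenvalue of $G+\operatorname{diag}(v)$. In this lemma we allow $v(x)=+\infty$, which means that the row and column of $x$ are deleted.

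**Lemma 4.2.** *Let $\|G\|_2\le c$ with $c>0$, let $\min v=0$, and put $K=c/\kappa^2$ with $0<\kappa<1$. If $\tilde v$ is finite and $\min\{v,K\}\le\tilde v\le v$, then*
$$\theta_G(\tilde v)\le\theta_G(v)\le\frac{1+\kappa}{1-\kappa}\,\theta_G(\tilde v).$$
*If $v$ is finite and submodular, one can take*
$$\tilde v(x)=\min_y\big(v(y)+K\|x-y\|_1\big).\tag{12}$$
*This function is submodular, takes values in $[0,Kd]$, and can be evaluated at a cost polynomial in $d$.*

*Proof.* The first inequality follows from $\tilde v\le v$. Put $\tilde\theta=\theta_G(\tilde v)$. Testing with a coordinate vector at a zero of $v$ shows that $\tilde\theta\le c$.

Split a unit eigenvector for $\tilde\theta$ as $\varphi=\varphi_1+\varphi_2$, with supports in $\{v<K\}$ and $\{v\ge K\}$. Then $\|\varphi_2\|^2\le\tilde\theta/K$. Hence
$$\|G^{1/2}\varphi_2\|\le\kappa\,\tilde\theta^{1/2},\qquad\|\varphi_1\|^2\ge1-\kappa^2.$$
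Since $v=\tilde v$ on the support of $\varphi_1$,
$$\langle\varphi_1,(G+\operatorname{diag}v)\varphi_1\rangle\le\big(\|G^{1/2}\varphi\|+\kappa\tilde\theta^{1/2}\big)^2+\langle\varphi,\operatorname{diag}(\tilde v)\varphi\rangle\le(1+\kappa)^2\tilde\theta.$$
Dividing by $\|\varphi_1\|^2$ gives the second inequality.

In (12), the choice $y=x$ gives $v(x)$, and every other choice gives at least $K$. A zero of $v$ gives at most $Kd$. The expression being minimized is jointly submodular in $(x,y)$. So each evaluation is one submodular minimization. Applying the joint inequality to minimizers for $x$ and $x'$ shows that $\tilde v$ is submodular. ∎

We can now prove the main result.

**Theorem 4.3.** *The Perron root of an admissible matrix can be computed by a randomized algorithm with absolute error $\varepsilon$, at a cost polynomial in $d$ and $b/\varepsilon$.*

*Proof.* Write $A$ as in (2), and shift it so that $\min v=0$. If $b=0$, the Perron root is then zero. Otherwise rescale so that $b=1$, and assume $\varepsilon\le1$.

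Replace each pair of opposite off-diagonal entries of $B_i$ by their geometric mean. If all these entries are positive, this is a similarity by a Kronecker product of diagonal matrices, so it preserves the spectrum of $A$. By continuity it does so in general. Next, raise every sub- and superdiagonal entry of the $B_i$ to at least $b_0=\varepsilon/(8k)$. This symmetric perturbation has norm at most $\varepsilon/4$.

Apply Lemma 4.2 with $G=2kI-B$, $c=4k$ and $\kappa=\varepsilon/(64k)$. We have $\lambda(A)=2k-\theta_G(v)$, so replacing $v$ by (12) changes the Perron root by at most $16k\kappa=\varepsilon/4$.

We may therefore assume that $A$ is symmetric, that the sub- and superdiagonal entries of the $B_i$ lie in $[b_0,1]$, and that $0\le v\le M=Kd$. Here $M$ is polynomial in $d$ and $1/\varepsilon$. It remains to compute $\lambda=\lambda(A)$ with error $\varepsilon/2$.

For every state $x$, a decreasing walk from $\top$ to $\bot$ through $x$ gives
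$$(e^A)_{\top x}(e^A)_{x\bot}\ge\frac{e^{-2M}b_0^d}{(d-|x|)!\,|x|!}\ge e^{-2M}(b_0/d)^d.$$
For $T\ge2$, the trace of $e^{(T-2)A}$ is at least $e^{(T-2)\lambda}$. Some $x$ thus has $(e^{(T-2)A})_{xx}\ge2^{-d}e^{(T-2)\lambda}$. All entries of these exponentials are nonnegative, and $\lambda\le2k$. Multiplying the two bounds, and using $\|e^{TA}\|_2=e^{T\lambda}$, we get
$$T\lambda-C\le\log(e^{TA})_{\top\bot}\le T\lambda,\qquad C=4k+2M+d\log\frac{2d}{b_0}.$$
Take $T=4C/\varepsilon$, and use Theorem 4.1 to compute $(e^{TA})_{\top\bot}$ within a factor $e$. The logarithm of the result, divided by $T$, differs from $\lambda$ by at most $(C+1)/T\le\varepsilon/2$. ∎

In a highly reliable system $\theta$ can be exponentially small, and an absolute error says little about $1/\theta$. That regime can be treated separately by importance sampling. The proposal below is a variant of the approximation of submodular functions by directed cuts in [23].

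**Theorem 4.4.** *In (3), let the $R_i$ be irreducible birth–death generators with rates at most $b$ and spectral gap at least $g$. Let $v$ be nonnegative, submodular and not identically zero. Then $\mathrm{MTTA}_\infty$ can be computed by a randomized algorithm with relative error $\varepsilon$, at a cost polynomial in $d$, $b/g$ and $1/\varepsilon$.*

*Proof.* It suffices to compute $\theta$ with relative error $O(\varepsilon)$, for $\varepsilon\le1/10$. Let $\pi$ be the stationary distribution of $R$, which is a product measure. On $L^2(\pi)$, the operator $G=-R$ is self-adjoint and positive semidefinite, with gap at least $g$ and norm at most $4kb$. A diagonal similarity makes it a symmetric matrix.

Subtract $\min v$ from $v$, to be added back to $\theta$ at the end. By Lemma 4.2 with $\kappa=\varepsilon$, we may then assume $0\le v\le M=4kbd/\varepsilon^2$. Put
$$t=g^{-1}\log\frac1\varepsilon,\qquad\theta_0=\frac\varepsilon t\le\varepsilon g.$$
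Apply Theorem 4.3 with error $\varepsilon\theta_0/2$. If the estimate of $\theta$ is at least $\theta_0/2$, it has relative error $O(\varepsilon)$ and we stop. Otherwise $\theta\le\theta_0$.

**A formula for small $\theta$.** Let $H=G+\operatorname{diag}(v)$ have eigenvalues $\theta=\theta_1\le\theta_2\le\cdots$ and orthonormal eigenfunctions $\varphi_j$. Put $c_j=\langle\mathbf 1,\varphi_j\rangle_\pi$. Since $v\ge0$, we have $\theta_2\ge g$ and
$$g(1-c_1^2)\le\langle\varphi_1,G\varphi_1\rangle_\pi\le\theta.$$
Let $X$ be the chain with generator $R$. Since $H\mathbf 1=v$,
$$F(s):=\mathbb E_\pi\Big[v(X_0)\,e^{-\int_0^sv(X_u)\,du}\Big]=\langle v,e^{-sH}\mathbf 1\rangle_\pi=\sum_jc_j^2\theta_je^{-s\theta_j}.$$
At $s=t$, the first term lies between $(1-\varepsilon)^2\theta$ and $\theta$. The function $ue^{-tu}$ decreases for $u\ge g$, so the other terms sum to at most $(\theta/g)\,ge^{-tg}=\varepsilon\theta$. Thus $F(t)=\theta(1+O(\varepsilon))$. At $s=0$ we get
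$$\mathbb E_\pi v\le\theta\Big(1+\frac{4kb+M}g\Big).\tag{13}$$

**Estimating $F(t)$.** For $1\le i,j\le k$, put
$$v_{ij}(x)=\min\{v(y):y_i=x_i,\ y_j=x_j\},\qquad\bar v=\sum_{i,j}v_{ij}.$$
The functions $v_{ij}$ can be tabulated by submodular minimization. If $y^{ij}$ attains the minimum for $x$, then $x=\bigvee_i\bigwedge_jy^{ij}$. A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Hence
$$v\le\bar v\le k^2v.$$
Each $v_{ij}$ depends on at most two components, so we can compute $\mathbb E_\pi\bar v$. If it is zero, then $\theta=0$. Otherwise we can sample exactly from the distribution proportional to $\pi\bar v$.

Draw $X_0$ from this distribution, simulate $X$ up to time $t$, and form
$$\mathbb E_\pi[\bar v]\;\frac{v(X_0)}{\bar v(X_0)}\;e^{-\int_0^tv(X_u)\,du}.$$
This variable has mean $F(t)$ and takes values in $[0,k^2\mathbb E_\pi v]$. By (13), its maximum is at most a polynomial multiple of its mean. Polynomially many samples therefore give relative error $\varepsilon$. Each needs at most $2kbt$ jumps on average, and by Markov's inequality the total work can be capped at a small loss in success probability. ∎

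For two-state components, the gap of $R_i$ is the sum of its failure and repair rates. The cost in Theorem 4.4 therefore stays bounded as the failure rates tend to zero with the repair rates fixed.

## 5. Computational remarks

### 5.1. The sign of the interactions

Submodularity cannot simply be dropped. Consider a graph whose $k$ vertices are repairable two-state components, and let the system be absorbed as soon as both ends of some edge have failed. We call this the *pair model* of the graph.

**Lemma 5.1.** *On general graphs, computing $\mathrm{MTTA}_\infty$ of the pair model with relative error $1/(4k)$ is NP-hard, even when $b/g\le1$.*

*Proof.* Take failure rates $1$ and repair rates $r=1/(100k^2)$. A state is transient exactly when its working components form a vertex cover. The matrix $-\hat Q$ is diagonally similar to a symmetric matrix whose off-diagonal part has norm at most $k\sqrt r=1/10$. Each diagonal entry differs from the size of the cover by at most $kr\le1/100$. So $\theta$ is within $0.11$ of the size of a minimum vertex cover. The stated accuracy determines $\theta$ within $1/4$, and hence determines that integer. ∎

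### 5.2. The role of randomness

Submodular minimization is deterministic. When $v$ is available only through its values, Theorem 4.3 has no deterministic counterpart. This applies in particular to any deterministic scheme that builds a tensor approximation from entries of $v$.

**Lemma 5.2.** *For two-state components and $b=21k^4$, a deterministic algorithm that computes the Perron root of every admissible matrix with error $1/5$ needs at least $2^{k-1}$ evaluations of $v$ in the worst case.*

*Proof.* Let all off-diagonal entries of the $B_i$ equal $b$. Take $v(x)=-|x|^2+u(x)$, where $u$ has values in $\{0,1\}$. The mixed second differences of $-|x|^2$ equal $-2$, so $v$ is submodular for every such $u$.

The matrix $B$ has largest eigenvalue $kb$, with a constant eigenvector, and gap $2b$. Let $a$ be the average of $v$, so that $|v-a|\le m:=2k^2$. For a unit vector whose component orthogonal to the constants has norm $s$, the Rayleigh quotient of $A$ is at most
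$$kb-a-2bs^2+2ms+ms^2.$$
Consequently
$$0\le\lambda(A)-(kb-a)\le\frac{m^2}{2b-m}\le\frac1{10}.$$
Suppose that the algorithm makes fewer than $2^{k-1}$ evaluations when $u=0$. It gives the same answer when $u=1$ at all the points it did not evaluate. The two Perron roots differ by more than $\frac12-\frac1{10}=\frac25$, so one answer is wrong. ∎

### 5.3. The choice of endpoints

Theorem 4.1 does not extend to the trace of $e^A$, or to the sum of its entries, unless #BIS has a polynomial-time randomized approximation scheme. For $b=0$, both equal $\sum_xe^{-v(x)}$, which includes the ferromagnetic Ising partition function with fields of both signs [11].

The restriction to one entry is harmless for the Perron root. As the proof of Theorem 4.3 shows, the endpoints affect $\log(e^{TA})_{\top\bot}$ by an amount that does not grow with $T$.

## 6. Case studies

### 6.1. Primary and backup units

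Suppose that each service is hosted by one primary unit and one backup unit, and that a unit may host any number of services. The system fails when some service loses both of its hosts. This is the pair model of a bipartite graph.

**Corollary 6.1.** *For the pair model of any bipartite graph, with positive failure and repair rates, $\mathrm{MTTA}_\infty$ can be computed by a randomized algorithm with relative error $\varepsilon$, at a cost polynomial in $k$, $b/g$ and $1/\varepsilon$.*

*Proof.* Let $x_i=1$ mean "failed" for a primary unit and "working" for a backup unit. Put
$$\tilde v(x)=K\sum_{(i,j)}x_i(1-x_j),$$
where the sum is over the edges from a primary $i$ to a backup $j$. This function is submodular. It vanishes on the transient states and is at least $K$ on the others. Apply Lemma 4.2 with $c=4kb$, $\kappa=\varepsilon$ and $v=+\infty$ on the failure states. Then apply Theorem 4.4 to $\tilde v$ and rescale $\varepsilon$. ∎

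The static question for the same system is #BIS-hard. With equal rates, the stationary probability that the freely running units leave no service without a host is $2^{-k}$ times the number of independent sets of the graph.

### 6.2. Cumulative rewards

Let $X$ be the chain with generator $R$ as in (3), with rates at most $b$. Let $r:\mathcal{PS}\to[0,1]$ be a submodular reward, such as the fraction of services with a working host. For $\min r<a\le1$, the Gärtner–Ellis theorem [24] gives
$$-\lim_{t\to\infty}\frac1t\log\mathbb P\Big\{\int_0^tr(X_s)\,ds\le at\Big\}=\sup_{z\ge0}\big[-za-\lambda(R-z\operatorname{diag}r)\big].$$

**Corollary 6.2.** *If $a\ge\min r+\varepsilon$, this exponent can be computed by a randomized algorithm with absolute error $\varepsilon$, at a cost polynomial in $d$, $b$ and $1/\varepsilon$.*

*Proof.* The expression in brackets is $1$-Lipschitz in $z$ and vanishes at $z=0$. The Perron root is at least the largest diagonal entry, so the expression is at most $2kb-z\varepsilon$. It suffices to apply Theorem 4.3, with error $\varepsilon/2$, on a grid of spacing $\varepsilon/2$ in $[0,2kb/\varepsilon]$. ∎

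### 6.3. Ground energies

Kronecker sums with a diagonal perturbation also occur as Hamiltonians. Let $\sigma_i^z$ denote $\operatorname{diag}(1,-1)$ acting on the $i$-th of $k$ qubits.

**Corollary 6.3.** *Let*
$$H=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z+H_1\oplus\cdots\oplus H_k,$$
*where $J_{ij}\ge0$ and the $H_i$ are arbitrary Hermitian $2\times2$ matrices whose off-diagonal entries have modulus at most $b$. The smallest eigenvalue of $H$ can be computed by a randomized algorithm with absolute error $\varepsilon$, at a cost polynomial in $k$ and $b/\varepsilon$.*

*Proof.* Conjugation by a Kronecker product of diagonal unitary matrices makes the off-diagonal entries of every $-H_i$ nonnegative, and leaves the interaction unchanged. The diagonal of the interaction is submodular. So $-H$ becomes admissible. ∎

**Corollary 6.4.** *Let $M\ge1$, and let $V:[0,1]^k\to[0,M]$ be submodular and $M$-Lipschitz in the maximum norm. The smallest Neumann eigenvalue of $-\Delta+V$ can be computed by a randomized algorithm with absolute error $\varepsilon$, at a cost polynomial in $k$, $M$ and $1/\varepsilon$.*

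For smooth $V$, submodularity means $\partial_i\partial_jV\le0$ for $i\ne j$. No convexity is required, and $V$ may have exponentially many wells.

*Proof.* Divide the cube into cells of side $\delta$. Let $D$ be the Laplacian of a path with $1/\delta$ vertices. Let $E_\delta$ be the smallest eigenvalue of $\delta^{-2}(D\oplus\cdots\oplus D)+\operatorname{diag}(V)$, with $V$ evaluated at the cell centres. Both $E_\delta$ and the continuous eigenvalue $E$ lie in $[0,M]$. We give each grid point mass $\delta^k$.

Average a normalized continuous ground state over the cells. By Jensen's inequality, the kinetic energy does not increase and the potential energy increases by at most $M\delta$. By the Poincaré inequality on a cube, the squared norm decreases by at most $M\delta^2$.

Conversely, interpolate a normalized discrete ground state multilinearly, extending it constantly in the normal directions over the boundary half-cells. The same two energy bounds follow from Jensen's inequality. The normalized Gram matrix of the interpolation is
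$$\bigotimes_i\big(I-\tfrac16D\big)\succeq I-\tfrac16(D\oplus\cdots\oplus D),$$
so the squared norm again decreases by at most $M\delta^2$.

Thus each of $E$ and $E_\delta$ is at most the other plus $M\delta$, divided by $1-M\delta^2$. For $\varepsilon\le1$ and $1/\delta=\lceil8M/\varepsilon\rceil$, they differ by at most $\varepsilon/2$. Theorem 4.3 computes $E_\delta$ with error $\varepsilon/2$. ∎

## 7. Conclusions

For a Kronecker sum of tridiagonal matrices with nonnegative off-diagonal entries, subtracting a submodular diagonal leaves the Perron root tractable, whatever the topology and strength of the coupling. For irreducible birth–death components of polynomial stiffness, the same holds for the limiting MTTA with relative accuracy. The method uses no low-rank property of the vectors.

The polynomial bounds have high degree, and we have neither optimized them nor tested the method numerically. It remains open which synchronizations between transient states can be allowed in Theorem 4.3, and whether Theorem 4.4 extends to the MTTA from an arbitrary initial state.
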